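\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\title{Aggregation Alone Can Remove the Client Drift of Local Gradient Descent When Hessians Are Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When workers in federated learning (FL) take $U\ge2$ local gradient steps with a fixed stepsize $\eta$, averaging their updates leads to a biased model. The known exact remedies for general losses shrink the stepsize or change the local computation. This paper shows that the server can remove the bias by itself, provided that the local steps are full-batch, the Hessians are Lipschitz, and the server chooses the broadcasts and sees the individual uploads.
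We prove that, in every dimension $d$, for every $U$ and every $\eta<1/L$, the $U$-step map of an $L$-smooth loss determines its gradient. This holds for Polyak--\L ojasiewicz losses and for coercive losses that are real-analytic, semi-algebraic, or convex. For such losses, a server with unlimited rounds and computation has no error floor, however heterogeneous the workers are.
For strongly convex losses with Lipschitz derivatives of order $p+1$, we give an explicit rule, Curvature-Transport AGgregation (CTAG), that finds an $\eps$-stationary point in $\tilde{O}(d\,\eps^{-1/p})$ rounds. The hidden factor is polynomial in the other parameters when $\eta U$ is below a threshold independent of $\eps$. Conversely, every deterministic rule with bounded broadcasts needs $\Omega(d+\eps^{-1/(p+1)})$ rounds for small $\eps$.
\end{abstract}

\section{Introduction}

Federated learning (FL) saves communication by letting each worker take several gradient steps before it reports to the parameter server (PS)~\cite{mcmahan}. With heterogeneous data, these steps pull the local models toward different minimizers. This client drift persists with exact gradients and full participation: at a fixed stepsize, Federated Averaging (FedAvg) generally converges to the wrong point.

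Xiao \emph{et al.}~\cite{xiao} proposed to repair the drift after local training. Their method, DRAG, keeps the local steps unchanged, uses no control variates, and turns each finished update toward a reference direction. Its guarantee retains a non-vanishing term that depends on the heterogeneity. This raises a basic question about all such methods. Do finished local updates still contain the information needed to find the true solution, or has local training destroyed it?

\subsection{Related Work}

The incorrect fixed points of local methods were analyzed in~\cite{pathak,malinovskiy}. For quadratics, Charles and Kone\v{c}n\'y~\cite{charles} showed that the averaged update is the gradient of a surrogate loss, so a better server optimizer only solves the surrogate faster. For general losses, the update need not be a gradient field~\cite{rush}. Recent studies of the cost of local steps include~\cite{patel,wang}.

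Exact convergence at a fixed stepsize is available if the workers change their computation, as in SCAFFOLD~\cite{scaffold}, FedSplit~\cite{pathak}, and ProxSkip~\cite{proxskip}. Adaptive server optimizers~\cite{reddi}, FedExP~\cite{fedexp}, and DRAG~\cite{xiao} leave the local steps alone, but their general bounds have a floor at a fixed stepsize. Mangold \emph{et al.}~\cite{mangold} cancel the leading term of the bias by Richardson--Romberg extrapolation, which uses two stepsizes and leaves a higher-order bias. To our knowledge, no earlier method removes the bias exactly for general smooth strongly convex losses using one fixed local gradient descent (GD) routine.

Recovering one step from $U$ steps is the classical problem of iterative roots~\cite{kuczma}, and such roots are usually far from unique. In one dimension, smoothness at a fixed point restores uniqueness, by Koenigs' linearization or Kopell's lemma~\cite{kopell}. Our summation of errors along a trajectory of finite length follows the idea of that lemma. In higher dimensions, the classical theory of contractions~\cite{sternberg} needs a number of derivatives that, for GD, grows with the condition number. Interpolating iterates recovers a vector field approximately~\cite{gelfreich}. Symmetry is also known to prevent aliasing in a linear setting, that of sampled reversible Markov processes~\cite{hansen}.

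\subsection{Contribution}

We consider full-batch local GD with a fixed stepsize and a fixed number of steps, on losses with Lipschitz gradients and Hessians. The contributions are as follows.
\begin{itemize}
\item We prove that local training loses no information: the $U$-step map determines the gradient (Theorem~\ref{thm:unique}). The result needs no convexity and no bound on $d$, $U$, or the condition number. Its one further assumption is a finite-length property of GD. It follows that aggregation alone can reach any accuracy, although this consequence comes without a rate.
\item For strongly convex losses, we design Curvature-Transport AGgregation (CTAG), which uses $\tilde O(d\,\eps^{-1/p})$ rounds when the derivatives of order $p+1$ are Lipschitz (Theorem~\ref{thm:upper}). For ridge-regularized logistic regression, the dependence on $1/\eps$ is polylogarithmic.
\item We show that deterministic rules with bounded broadcasts need $\Omega(d+\eps^{-1/(p+1)})$ rounds for small $\eps$ (Theorem~\ref{thm:lower}). Within this class, the linear dependence on $d$ is optimal, and linear convergence is impossible at every finite order of smoothness.
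\end{itemize}
These results establish what aggregation can achieve and bound its cost. They do not give a speedup over control variates or smaller stepsizes, when those are available.

Section II states the model, and Section III develops CTAG. Section IV presents the three theorems, and Section V concludes. The proofs of the theorems are in the appendices.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\preceq$ is the order on symmetric matrices. For a map $G$, $G^n$ is its $n$-fold composition. $\tilde O$ hides logarithmic factors.

\section{System Model}

\subsection{Federated Learning Framework}

A PS and $M$ workers seek a stationary point of
\begin{equation}
f(\theta)=\frac1M\sum_{m=1}^M F_m(\theta),\qquad \theta\in\R^d .
\end{equation}
The stepsize $\eta>0$ and the number of local steps $U$ are fixed. Define
\begin{equation}
G_m(\theta)=\theta-\eta\nabla F_m(\theta),\qquad \Phi_m=G_m^U .
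\end{equation}
In round $t$, the PS broadcasts one point $\theta^t$, and worker $m$ uploads $\Phi_m(\theta^t)-\theta^t$. Workers keep no state and send neither gradients nor loss values. This is the attack-free protocol of~\cite[Sec.~II-A]{xiao} with full-batch gradients. Arithmetic is exact.

We state the results for full participation. CTAG reads only one worker's upload per round. If $S$ workers are sampled uniformly, the PS can repeat a broadcast until that worker answers, which multiplies the expected number of rounds by $M/S$.

\subsection{Aggregation Rules}

An \emph{aggregation rule} is a deterministic procedure that maps the past uploads to the next broadcast and, at the end, to an output $\hat\theta$. It knows $\eta$, $U$, and the constants of the function class. A broadcast need not be the current estimate of the solution. The output is $\eps$-stationary if $\|\nabla f(\hat\theta)\|\le\eps$.

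The rule sees the individual uploads, since their average is not enough. To see this, let $F_m(\theta)=a_m(\theta-b_m)^2/2$ on $\R$ and $w_m=1-(1-\eta a_m)^U$. The average upload equals that of identical quadratic workers with minimizer $\sum_m w_mb_m/\sum_m w_m$. The true minimizer is $\sum_m a_mb_m/\sum_m a_m$; cf.~\cite{charles}.

\section{Curvature-Transport Aggregation}

This section describes CTAG. It uses the smoothness constants $L,Q,Q_p$, the strong convexity constant $\mu$, and the gradient bound $\Gamma$, all defined in Section IV. Let
\begin{equation}\label{eq:const}
\tau=\eta U,\quad \kappa=\frac L\mu,\quad \beta=(1-\eta L)^{-U},\quad q=(1-\eta\mu)^U,\quad K=\frac{\beta\tau Q}{1-q}.
\end{equation}

\subsection{Algorithm Overview}

CTAG decodes each worker's gradient from its uploads and then takes a gradient step on $f$; see Algorithm~\ref{alg}. The decoder is built on a \emph{probe}, which turns an approximate gradient at a point into an approximate Hessian there. Integrating these Hessians carries a gradient estimate from one point to another. In the rest of this section we fix one worker and drop the index $m$.

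\begin{algorithm}[t]
\caption{CTAG}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^0$, $\eps$. Set $\theta\leftarrow\theta^0$ and $\eps'=\eps/4$.
\LOOP
\STATE For each $m$, decode $\hat g_m$ with $\|\hat g_m-\nabla F_m(\theta)\|\le\eps'$ by marching or shooting (Section III-C).
\STATE Set $\hat g=\frac1M\sum_m\hat g_m$. If $\|\hat g\|\le3\eps/4$, return $\theta$.
\STATE Set $\theta\leftarrow\theta-\hat g/L$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Curvature Probe}

Let $A(x)=I-\eta\nabla^2F(x)$ and $J(x)$ be the Jacobians of $G$ and $\Phi$. Differentiating $G\circ\Phi=\Phi\circ G$ gives
\begin{equation}\label{eq:transport}
A(\Phi(x))\,J(x)=J(G(x))\,A(x).
\end{equation}
The PS can measure $J$ by finite differences. Near a stationary point, $J\approx A^U$, so $A$ is approximately the positive $U$-th root of $J$. One would like to solve \eqref{eq:transport} backward along the trajectory of $x$. However, each backward step can multiply an error by the condition number of $J$. The following lemma shows that \emph{symmetric} errors escape this amplification.

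\begin{lemma}\label{lem:spec}
Let $E,E',B,B'$ be square matrices with $E$ symmetric and $\|B'^{-1}\|\le\beta$. Then
\[
\|E\|\le(1+\beta\|B-B'\|)\,\|E'\|+\beta\,\|E'B-B'E\|.
\]
\end{lemma}
\begin{proof}
The norm of $E$ equals its spectral radius, which is invariant under similarity. Hence $\|E\|\le\|B'EB'^{-1}\|$. Now write
$B'EB'^{-1}=E'\big(I+(B-B')B'^{-1}\big)-(E'B-B'E)B'^{-1}$.
\end{proof}

The probe has two parameters, a gradient bound $\bar\Gamma$ and a tolerance $\xi$. Set
\begin{equation}\label{eq:probeconst}
\Lambda=\ee^{K\eta\bar\Gamma},\quad \bar K=2K\Lambda,\quad
N=\Big\lceil\frac{\log(\ee+8\Lambda K\bar\Gamma/\xi)}{1-q}\Big\rceil,\quad
\omega=\frac{\eta\xi}{8\Lambda\beta(N+1)} .
\end{equation}
Given a point $x$ and a guess $g$ for $\nabla F(x)$, it proceeds as follows.
\begin{enumerate}
\item Project $g$ onto the ball of radius $\bar\Gamma$ around $0$, and set $y=x-\eta g$.
\item For $0\le n\le N$, obtain $x_n=\Phi^n(x)$ and $y_n=\Phi^n(y)$. Compute forward-difference estimates $\hat J_n$ of $J(x_n)$ and $\hat J'_n$ of $J(y_n)$, each with error at most $\omega$.
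\item Let $Z$ be a symmetric matrix with $Z\succeq\beta^{-1}I$ that is closest to $\hat J_N$ in operator norm.
\item Over symmetric matrices $0\preceq X_n\preceq I$, solve the convex program
\begin{equation}\label{eq:sdp}
\min_{X_0,\dots,X_N}\ \|X_N-Z^{1/U}\|+\beta\sum_{n=0}^{N-1}\|X_{n+1}\hat J_n-\hat J'_nX_n\| .
\end{equation}
\item Return $\hat H(x,g)=(I-X_0)/\eta$.
\end{enumerate}
One probe takes at most $2(N+1)(d+1)$ rounds.

\subsection{Gradient Decoding}

To \emph{transport} a gradient estimate along a segment, split the segment into the fewest cells of length at most
\begin{equation}\label{eq:h}
h=\min\big\{1/(2\bar K),\ (p!\,\xi/Q_p)^{1/p}\big\}.
\end{equation}
Consider a cell from $a$ to $a+v$, with estimate $g$ at $a$. Let $\mathcal I$ denote polynomial interpolation at the $p$ Gauss--Legendre nodes of $[0,1]$. Starting from $g_0(t)\equiv g$, iterate
\begin{equation}\label{eq:picard}
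g_{j+1}(t)=g+\int_0^t\mathcal I\big[\,c\mapsto\hat H(a+cv,\,g_j(c))\,v\,\big](t')\,dt'
\end{equation}
for $j_*=\lceil\log_2(2+L/\xi)\rceil$ iterations, each of which uses $p$ probes. The estimate at $a+v$ is $g_{j_*}(1)$.

Transport needs a correct initial value. There are two ways to supply one when decoding $\nabla F(x)$.

\emph{Marching} starts near the worker's own minimizer, where the gradient is almost zero. Set $\bar\Gamma=\kappa\Gamma$, $\ell=2\Gamma/\mu$, and $\xi=\eps'\ee^{-2\bar K\ell}/(10\ell)$. Take the least $n$ with $q^n\Gamma(1+2\bar K\ell\,\ee^{2\bar K\ell})\le\eps'/2$. Transport the estimate $0$ from $\Phi^n(x)$ to $x$.

\emph{Shooting} replays the worker's local training and corrects the mismatch. Set $\bar\Gamma=2\Gamma$, $\ell=3\tau\Gamma$, and $\xi=\eps'/(24\ell)$. Given a guess $g$, let $\hat x_0=x$ and $\hat g_0=g$. For $0\le u<U$, set $\hat x_{u+1}=\hat x_u-\eta\hat g_u$, and obtain $\hat g_{u+1}$ by transporting $\hat g_u$ from $\hat x_u$ to $\hat x_{u+1}$. Then update
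\begin{equation}\label{eq:shoot}
g\leftarrow g+\big(\hat x_U-\Phi(x)\big)/\tau .
\end{equation}
Start from $g=0$ and make $\lceil\log_4(2\Gamma/\eps')\rceil$ passes. The first pass returns the usual FedAvg pseudo-gradient $(x-\Phi(x))/\tau$, and the later passes remove its bias.

\section{Identifiability and Convergence Analysis}

We use the following assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
Each loss $F$ is $C^2$ with $\|\nabla^2F\|\le L$, its Hessian is $Q$-Lipschitz for some $Q>0$, and $\eta L<1$.
\end{assumption}

\begin{assumption}[Finite length]\label{as:length}
Each loss $F$ is bounded below. For every $c\ge\inf F$ and $\rho>0$, there is $\delta>0$ such that every infinite GD trajectory $x_{j+1}=x_j-\eta\nabla F(x_j)$ contained in $\{c<F\le c+\delta\}$ satisfies $\sum_j\|x_{j+1}-x_j\|\le\rho$.
\end{assumption}

Assumption~\ref{as:length} allows many local minima, degenerate saddles, and manifolds of minimizers. Appendix A checks that, given Assumption~\ref{as:smooth}, it holds in each of these cases:
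\begin{itemize}
\item $F$ satisfies the Polyak--\L ojasiewicz (PL) inequality;
\item $F$ is coercive and has the Kurdyka--\L ojasiewicz (KL) property, as real-analytic and semi-algebraic functions do;
\item $F$ is coercive and convex.
\end{itemize}

\subsection{Identifiability for Non-Convex Losses}

\begin{theorem}\label{thm:unique}
Let $F$ and $\tilde F$ satisfy Assumption~\ref{as:smooth}, and let $F$ satisfy Assumption~\ref{as:length}. If, for some $U\ge1$,
\[
(\mathrm{id}-\eta\nabla F)^U=(\mathrm{id}-\eta\nabla\tilde F)^U\quad\text{on }\R^d,
\]
then $\nabla F=\nabla\tilde F$ on $\R^d$.
\end{theorem}

\begin{corollary}\label{cor:nofloor}
Fix $\eta,U,L,Q$, and $\eps>0$. There is an aggregation rule such that, whenever all $F_m$ satisfy Assumptions~\ref{as:smooth} and~\ref{as:length}, its output after $T$ rounds is $\eps$-stationary for all sufficiently large $T$.
\end{corollary}
\begin{proof}
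See Appendix A for both statements.
\end{proof}

No bound on the heterogeneity is assumed. The rule in Corollary~\ref{cor:nofloor} is not efficient, and the required $T$ depends on the instance.

Two classical conjugation examples, cf.~\cite{kuczma}, show that neither the Lipschitz Hessian nor Assumption~\ref{as:length} can be dropped from Theorem~\ref{thm:unique}. Let $d=1$ and $U\ge2$. If a bijection $\phi$ commutes with $G^U$ but not with $G$, then $\tilde G=\phi^{-1}\circ G\circ\phi$ is a second root of $G^U$. It is a GD step for the loss with $\tilde F'=(\mathrm{id}-\tilde G)/\eta$. Take $\delta$ small.
\begin{itemize}
\item For $F(x)=x^2/2$, let $\phi(x)=x+\delta x\sin\frac{2\pi\log|x|}{U\log(1-\eta)}$. Then $\tilde F$ is strongly convex with a Lipschitz gradient, but its second derivative oscillates near $0$.
\item For $F(x)=-x$, let $\phi(x)=x+\delta\sin\frac{2\pi x}{\eta U}$. Both losses satisfy Assumption~\ref{as:smooth}, but they are unbounded below.
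\end{itemize}

\subsection{Convergence Analysis of CTAG}

\begin{assumption}[Strong convexity and order of smoothness]\label{as:sc}
Each $F_m$ is $\mu$-strongly convex. For an integer $p\ge1$ and some $Q_p>0$, the derivative $\nabla^{p+1}F_m$ exists and is $Q_p$-Lipschitz.
\end{assumption}

For $p=1$, the second condition is already in Assumption~\ref{as:smooth}, with $Q_1=Q$. Let $\Gamma$ be a known bound on $\max_m\|\nabla F_m\|$ over the compact set $\{f\le f(\theta^0)\}$. If $\|\nabla F_m-\nabla f\|\le\sigma_G$, as in~\cite{xiao}, one can take $\Gamma=\sigma_G+\sqrt{2L(f(\theta^0)-\min f)}$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:sc}, let $0<\eps\le\Gamma$.
\begin{itemize}
\item For every $U$, CTAG with marching returns an $\eps$-stationary point within
\begin{equation}\label{eq:upperA}
C\,Md\,\Big[p+\Big(\frac{Q_p}{\eps}\Big)^{1/p}\Big]\log^3\frac{2\kappa\Gamma}{\eps}
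\end{equation}
rounds, where $C$ depends only on $\mu,L,Q,\Gamma,\eta$, and $U$.
\item If
\begin{equation}\label{eq:small}
\eta U\le\min\Big\{\frac1{8L},\ \frac{\mu}{150\,Q\Gamma}\Big\},
\end{equation}
then CTAG with shooting returns an $\eps$-stationary point within
\begin{equation}\label{eq:upperB}
C_0\,\frac{Md\kappa}{\eta U\mu}\Big[pU+\Big(\frac{Q_p(\eta U\Gamma)^{p+1}}{\eps}\Big)^{1/p}\Big]\log^4\frac{2\kappa\Gamma}{\eps}
\end{equation}
rounds, where $C_0$ is an absolute constant.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The constant $C$ from our proof is large, at least exponential in $Q\Gamma/\mu^2$. The bound \eqref{eq:upperB} has no such factor. The first condition in \eqref{eq:small} is the stepsize condition of~\cite[Thm.~1]{xiao}, and neither condition involves $\eps$. Thus one fixed local routine serves every target accuracy.

Suppose that $Q_p\le C_1\,p!\,C_2^p$ for all $p$. By Cauchy's estimates, this holds for ridge-regularized logistic regression. Choosing $p$ of order $\log(1/\eps)$ then makes both bounds polylogarithmic in $1/\eps$.

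\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix integers $p\ge1$ and $U\ge2$, a stepsize $0<\eta<1/(p+3)$, a radius $R\ge1$, and $Q,Q_p>0$. There is $c>0$, depending only on these values, with the following property. Let $d\ge2$ and $T\ge1$, and consider any aggregation rule that makes $T$ broadcasts, always in $\{\|\theta\|\le R\}$. Then there are two losses satisfying Assumptions~\ref{as:smooth} and~\ref{as:sc}, with $\mu=1/2$, $L=p+3$, and $\|\nabla F_m-\nabla f\|\le2$, for which
\[
\|\nabla f(\hat\theta)\|\ge
\begin{cases}
c, & T\le d-2,\\
c\,T^{-(p+1)}, & \text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Accuracy $\eps<c$ therefore needs at least $\max\{d-1,(c/\eps)^{1/(p+1)}\}$ rounds. On these instances, with $\theta^0=0$, the broadcasts of CTAG stay in a ball whose radius is independent of $d$ and $\eps$, so the two bounds are comparable. At a fixed small accuracy, the optimal number of rounds is $\Theta(d)$. At a fixed $d\ge2$, the optimal exponent of $1/\eps$ lies between $1/(p+1)$ and $1/p$.

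\section{Conclusion and Future Work}

We showed that the result of $U$ full-batch gradient steps determines the gradient, for losses with Lipschitz Hessians and the finite-length property. For these losses, a PS that sees the individual uploads can remove client drift without changing the workers. CTAG does so at an explicit rate under strong convexity, and the lower bound shows that its linear dependence on the dimension is necessary for deterministic rules with bounded broadcasts.

Four questions remain open: the exact exponent of $1/\eps$, a rate in the non-convex case, whether randomized or unbounded broadcasts avoid the factor $d$, and whether identifiability survives minibatch noise.

\section*{Appendix A\\Proofs of Theorem~\ref{thm:unique} and Corollary~\ref{cor:nofloor}}

Since $t\mapsto t^{1/U}$ is operator monotone, \cite[Thm.~X.3.8]{bhatia} gives
\begin{equation}\label{eq:root}
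\|Y^{1/U}-Z^{1/U}\|\le\frac\beta U\|Y-Z\|\qquad\text{for symmetric }Y,Z\succeq\beta^{-1}I .
\end{equation}
We also use the descent inequality
\begin{equation}\label{eq:descent}
F(x-\alpha\nabla F(x))\le F(x)-\tfrac\alpha2\|\nabla F(x)\|^2,\qquad 0\le\alpha\le\eta .
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:unique}}

Let $G,\tilde G$ be the two one-step maps, and let $A,\tilde A$ be their Jacobians. These matrices are symmetric, with eigenvalues in $[1-\eta L,1+\eta L]$. Both maps are injective, since $\eta L<1$. Their common iterate $\Phi$ has a Lipschitz Jacobian $J$ with $\|J^{-1}\|\le\beta$. Define
\[
D=\tilde G-G,\qquad H=\tilde A-A,\qquad r(x)=\|G(x)-x\|.
\]
Thus $H$ is symmetric and is the Jacobian of $D$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\eta,U,L,Q$.

\emph{Step 1: Bounds near stationary points.}
Clearly $\|G^u(x)-x\|\le Cr(x)$ for $u\le U$. Put $a=\eta\|\nabla\tilde F(x)\|$ and $b=\|\Phi(x)-x\|$. By \eqref{eq:descent} and smoothness,
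\[
\frac{a^2}{2\eta}\le\tilde F(x)-\tilde F(\Phi(x))\le\frac{ab}{\eta}+\frac{b^2}{2\eta}.
\]
Hence
\begin{equation}\label{eq:apriori}
\|\tilde G(x)-x\|\le3\|\Phi(x)-x\|\le Cr(x).
\end{equation}
Both $U$-step trajectories from $x$ therefore stay within $Cr(x)$ of $x$. The chain rule gives $J(x)=A(x)^U+O(r(x))$ and $J(x)=\tilde A(x)^U+O(r(x))$. With \eqref{eq:root}, we obtain
\begin{equation}\label{eq:near}
\|D(x)\|+\|H(x)\|\le Cr(x).
\end{equation}

\emph{Step 2: Propagation along a trajectory.}
Both $G$ and $\tilde G$ commute with $\Phi$, so $D(\Phi(x))=\Phi(\tilde G(x))-\Phi(G(x))$. Subtracting the two versions of \eqref{eq:transport} gives
\[
H(\Phi(x))J(x)-J(G(x))H(x)=\big(J(\tilde G(x))-J(G(x))\big)\tilde A(x).
\]
Lemma~\ref{lem:spec}, with $B=J(x)$ and $B'=J(G(x))$, yields
\begin{equation}\label{eq:propagate}
\|H(x)\|\le(1+Cr(x))\|H(\Phi(x))\|+C\|D(x)\|.
\end{equation}
Let $\mathcal Z=\{x:D(x)=0,\ H(x)=0\}$. By \eqref{eq:near}, $\mathcal Z$ contains every stationary point of $F$. By the injectivity of $\Phi$ and \eqref{eq:propagate},
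\begin{equation}\label{eq:back}
\Phi(x)\in\mathcal Z\ \Longrightarrow\ x\in\mathcal Z .
\end{equation}

\emph{Step 3: Bounding $D$ by $H$.}
Let $x_u=G^u(x)$. Telescoping gives
\[
0=\tilde G^U(x)-G^U(x)=\sum_{u=0}^{U-1}\Big[\tilde G^{U-1-u}(\tilde G(x_u))-\tilde G^{U-1-u}(G(x_u))\Big]=\sum_{u=0}^{U-1}W_uD(x_u),
\]
where $W_u$ is the average Jacobian of $\tilde G^{U-1-u}$ on the segment from $G(x_u)$ to $\tilde G(x_u)$. By \eqref{eq:apriori}, this segment and its first $U$ images under $\tilde G$ lie within $Cr(x)$ of $x$. Hence $W_u=\tilde A(x)^{U-1-u}+O(r(x))$.

Since $\sum_u\tilde A(x)^{U-1-u}\succeq I$, there is $r_0>0$ such that $\|(\sum_uW_u)^{-1}\|\le2$ whenever $r(x)\le r_0$. Moreover,
\[
\Big(\sum_uW_u\Big)D(x)=\sum_uW_u\big(D(x)-D(x_u)\big).
\]
The polygon through $x_0,\dots,x_{U-1}$ has length at most $Cr(x)$. By \eqref{eq:descent}, it lies in $\{F\le F(x)\}$. Integrating $H$ along it gives
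\begin{equation}\label{eq:closure}
\|D(x)\|\le Cr(x)\sup_{F(y)\le F(x)}\|H(y)\|\qquad\text{if }r(x)\le r_0 .
\end{equation}

\emph{Step 4: Continuation through the sublevel sets.}
Call $c\ge\inf F$ \emph{good} if $\{F\le c\}\subseteq\mathcal Z$. The level $\inf F$ is good, since any minimizer is stationary.

Suppose that every level below $c$ is good and that $F(x)=c$. Either $x$ is stationary or $F(\Phi(x))<c$. In both cases $x\in\mathcal Z$, using \eqref{eq:back} in the second. So $c$ is good. It remains to show that every good level $c$ has a good level above it.

Take $\rho\le r_0$, to be fixed below, and let $\delta$ be given by Assumption~\ref{as:length}. Put
\[
\bar H=\sup_{F(x)\le c+\delta}\|H(x)\|\le2\eta L .
\]
Let $F(x)\le c+\delta$. If the GD trajectory of $x$ meets $\{F\le c\}$, then $x\in\mathcal Z$ by \eqref{eq:back}. Otherwise, the trajectory stays in $\{c<F\le c+\delta\}$, so the points $z_n=\Phi^n(x)$ satisfy $\sum_nr(z_n)\le\rho$. By \eqref{eq:propagate} and \eqref{eq:closure},
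\[
\|H(z_n)\|\le\|H(z_{n+1})\|+C\bar H\,r(z_n).
\]
Also $H(z_n)\to0$ by \eqref{eq:near}. Summing over $n$ gives $\|H(x)\|\le C\rho\bar H$.

In both cases this bound holds, so $\bar H\le C\rho\bar H$. Choosing $\rho<1/C$ forces $\bar H=0$. Then \eqref{eq:closure} gives $D(x)=0$ in the second case as well, and $c+\delta$ is good. All levels are therefore good, and $D\equiv0$. \hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:nofloor}}

The PS broadcasts a fixed dense sequence $\theta^0,\theta^1,\dots$. After $T$ rounds, it selects for each $m$ a function $\tilde F_m^T$ that satisfies Assumption~\ref{as:smooth} and reproduces all uploads of worker $m$. The true loss is one such function.

By the first inequality in \eqref{eq:apriori}, $\|\nabla\tilde F_m^T(\theta^0)\|$ is bounded in $T$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence whose gradients and Hessians converge locally uniformly. The limit satisfies Assumption~\ref{as:smooth}, and its $U$-step map equals $\Phi_m$ on a dense set, hence everywhere. Theorem~\ref{thm:unique} identifies its gradient. Thus $\nabla\tilde F_m^T\to\nabla F_m$ locally uniformly.

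The PS runs $T$ steps of GD with stepsize $1/L$ on $\tilde f^T=\frac1M\sum_m\tilde F_m^T$, starting at $\theta^0$. It outputs the first iterate with $\|\nabla\tilde f^T\|\le\eps/2$, or $\theta^0$ if there is none. Since $f$ is bounded below, GD on $f$ reaches gradient norm at most $\eps/4$ at some step $k_0$. The simulated iterates up to step $k_0$ converge to the true ones as $T\to\infty$. For large $T$, the output is therefore one of these iterates, and its true gradient norm is at most $\eps$. \hfill$\square$

\subsection*{Sufficient Conditions for Assumption~\ref{as:length}}

Suppose that $\varphi'(F-c)\|\nabla F\|\ge1$ on $\{c<F\le c+\delta\}$, where $\varphi$ is continuous, concave, and increasing, with $\varphi(0)=0$. Concavity and \eqref{eq:descent} give the standard estimate
\[
\|x_{j+1}-x_j\|\le2\big[\varphi(F(x_j)-c)-\varphi(F(x_{j+1})-c)\big].
\]
The length is then at most $2\varphi(\delta)$, which tends to $0$ with $\delta$.

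Under the PL inequality $\|\nabla F\|^2\ge2\mu(F-\inf F)$, take $\varphi(t)=\sqrt{2t/\mu}$. For a coercive KL function, \cite[Lemma~6]{bolte} gives one $\varphi$ that works near the whole compact set $\{F=c\}$. By compactness, this neighborhood contains the band when $\delta$ is small.

For a coercive convex function, GD converges to a minimizer, so only $c=\min F$ matters. For $\eta\le1/L$, the length of a trajectory is at most a constant depending on $d$ times the distance from $x_0$ to its limit~\cite{gupta}. This distance is at most twice the distance from $x_0$ to the set of minimizers, which tends to $0$ uniformly on the band as $\delta\to0$.

\section*{Appendix B\\Proof of Theorem~\ref{thm:upper}}

Under strong convexity, $(1-\eta L)I\preceq A\preceq(1-\eta\mu)I$. Hence $\Phi$ is $q$-Lipschitz, $J$ is $\tau Q$-Lipschitz, and $\|J^{-1}\|\le\beta$. Also $\nabla F(G(x))=\bar A\nabla F(x)$ for an average $\bar A$ of $A$, so each GD step multiplies the gradient norm by at most $1-\eta\mu$. Forward differences with increment $\min\{1,2\omega/(\tau Q\sqrt d)\}$ estimate $J$ within $\omega$.

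\begin{lemma}[Probe]\label{lem:probe}
If $\|\nabla F(x)\|\le\bar\Gamma$, then for every $g$,
\[
\|\hat H(x,g)-\nabla^2F(x)\|\le\bar K\|g-\nabla F(x)\|+\xi .
\]
\end{lemma}
\begin{proof}
Projection does not increase $e=\|g-\nabla F(x)\|$, so assume $\|g\|\le\bar\Gamma$. Write $A_n=A(x_n)$, $J_n=J(x_n)$, and $J'_n=J(y_n)$. Let $\mathcal V$ be the objective in \eqref{eq:sdp} with $J_n,J'_n$ in place of their estimates and with the same $Z$. On the feasible set, the two objectives differ by at most $2\beta N\omega$. The sequence $(A_n)$ is feasible, so the solution $(X_n)$ satisfies
\begin{equation}\label{eq:opt}
\mathcal V(X)\le\mathcal V(A)+4\beta N\omega .
\end{equation}

We first bound $\mathcal V(A)$. Since $G(x_n)=\Phi^n(G(x))$, we have $\|G(x_n)-y_n\|\le q^n\eta e$. By \eqref{eq:transport},
\[
\|A_{n+1}J_n-J'_nA_n\|=\|(J(G(x_n))-J(y_n))A_n\|\le\tau Qq^n\eta e .
\]
The $U$ steps from $x_N$ stay within $\tau q^N\bar\Gamma$ of $x_N$, so $\|J_N-A_N^U\|\le\tau^2Qq^N\bar\Gamma$. The matrix $A_N^U$ is a candidate for $Z$, so $\|Z-A_N^U\|\le2(\omega+\tau^2Qq^N\bar\Gamma)$. Using \eqref{eq:root} and $\beta\tau Q\le K$, we obtain
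\begin{equation}\label{eq:VA}
\mathcal V(A)\le K\eta e+2\beta\omega+2K\eta q^N\bar\Gamma .
\end{equation}

The errors $E_n=X_n-A_n$ are symmetric. Apply Lemma~\ref{lem:spec} to $(E_n,E_{n+1},J_n,J'_n)$ for each $n<N$. Since $\|x_n-y_n\|\le q^n\eta\bar\Gamma$, we have $\prod_n(1+\beta\|J_n-J'_n\|)\le\Lambda$. Therefore
\[
\|E_0\|\le\Lambda\Big(\|E_N\|+\beta\sum_{n<N}\|E_{n+1}J_n-J'_nE_n\|\Big)\le\Lambda\big(\mathcal V(X)+\mathcal V(A)\big).
\]
By \eqref{eq:opt} and \eqref{eq:VA},
\[
\|E_0\|/\eta\le2\Lambda Ke+4\Lambda Kq^N\bar\Gamma+4\Lambda\beta(N+1)\omega/\eta .
\]
By \eqref{eq:probeconst}, each of the last two terms is at most $\xi/2$.
\end{proof}

\begin{lemma}[Transport]\label{lem:transport}
Consider a polygon with $n_0$ segments and length at most $\ell$, on which $\|\nabla F\|\le\bar\Gamma$. Let $e_0$ be the error vector of the initial gradient estimate. The error vector $e$ at each vertex satisfies
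\begin{equation}\label{eq:track}
\|e-e_0\|\le\ell\,\ee^{2\bar K\ell}\big(2\bar K\|e_0\|+5\xi\big).
\end{equation}
The number of probes is at most $j_*\big[p(n_0+2\bar K\ell)+\ee\,\ell\,(Q_p/\xi)^{1/p}\big]$.
\end{lemma}
\begin{proof}
Gauss--Legendre quadrature on $[0,1]$ has nodes $c_i$ and positive weights $w_i$ that sum to one, and it is exact up to degree $2p-1$. As in~\cite{erdos}, every vector-valued $y$ therefore satisfies
\begin{equation}\label{eq:gauss}
\int_0^1\|\mathcal Iy\|\le\Big(\int_0^1\|\mathcal Iy\|^2\Big)^{1/2}=\Big(\sum_iw_i\|y(c_i)\|^2\Big)^{1/2}\le\max_i\|y(c_i)\|.
\end{equation}

Take a cell from $a$ to $a+v$, with $s=\|v\|\le h$ and initial error $e_a$. Let $y(t)=\nabla^2F(a+tv)v$. Its Taylor polynomial of degree $p-1$ at $t=1/2$ has uniform error at most $Q_ps^{p+1}/(2^pp!)$. The operator $\mathcal I$ reproduces this polynomial. Hence \eqref{eq:gauss} and \eqref{eq:h} give $\int_0^1\|y-\mathcal Iy\|\le s\xi$.

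Let $\zeta_j=\sup_t\|g_j(t)-\nabla F(a+tv)-e_a\|$. Then $\zeta_0\le Ls$. By \eqref{eq:picard}, \eqref{eq:gauss}, and Lemma~\ref{lem:probe},
\[
\zeta_{j+1}\le s\bar K(\|e_a\|+\zeta_j)+2s\xi .
\]
Since $s\bar K\le1/2$ and $2^{-j_*}L\le\xi$, we get $\zeta_{j_*}\le s(2\bar K\|e_a\|+5\xi)$. The error $e_b$ at the end of the cell thus satisfies
\[
\|e_b-e_0\|\le(1+2\bar Ks)\|e_a-e_0\|+s(2\bar K\|e_0\|+5\xi).
\]
Iterating over the cells proves \eqref{eq:track}. There are at most $n_0+\ell/h$ cells, each with $pj_*$ probes. The count follows from $(p!)^{1/p}\ge p/\ee$.
\end{proof}

We now show that both decoders have error at most $\eps'$ at any $x$ with $\|\nabla F(x)\|\le\Gamma$.

\emph{Marching.}
Both $x$ and $\Phi^n(x)$ lie within $\Gamma/\mu$ of the minimizer of $F$. The segment between them has length at most $\ell$, and $\|\nabla F\|\le\kappa\Gamma$ on it. The initial error is at most $q^n\Gamma$. By \eqref{eq:track} and the choices of $n$ and $\xi$, the final error is at most $\eps'$.

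Each of $n$, $N$, and $j_*$ is at most $C\log(2\Gamma/\eps)$, with $C$ as in the theorem. One decoding therefore takes at most $Cd\,[p+(Q_p/\eps)^{1/p}]\log^2(2\Gamma/\eps)$ rounds.

\emph{Shooting.}
Under \eqref{eq:small}, $\beta\le8/7$ and $1-q\ge1-\ee^{-\tau\mu}\ge15\tau\mu/16$. Hence $K\le1.22\,Q/\mu$ and $K\tau\Gamma\le1.22/150$. This gives
\[
2\bar K\ell=12K\tau\Gamma\,\ee^{2K\eta\Gamma}\le0.1 .
\]
Consider one pass. Let $e_u=\hat g_u-\nabla F(\hat x_u)$, and suppose $\|e_0\|\le\Gamma$. We claim that, for all $u\le U$,
\begin{equation}\label{eq:induct}
\|\hat g_u\|\le3\Gamma,\qquad \|e_u-e_0\|\le\|e_0\|/8+\eps'/4 .
\end{equation}
This is clear for $u=0$. If it holds up to $u<U$, the polygon up to $\hat x_{u+1}$ has length at most $\ell$. On this polygon, $\|\nabla F\|\le\Gamma+L\ell\le11\Gamma/8\le\bar\Gamma$. Then \eqref{eq:track} gives $\|e_{u+1}-e_0\|\le\|e_0\|/8+6\xi\ell$, which is the second bound. It follows that $\|\hat g_{u+1}\|\le11\Gamma/8+11\Gamma/8\le3\Gamma$.

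Next, $\hat x_{u+1}=G(\hat x_u)-\eta e_u$. Comparing with the true trajectory gives
\[
\hat x_U-\Phi(x)=-\eta\sum_{u=0}^{U-1}W_ue_u,
\]
where $W_u$ is a product of fewer than $U$ averages of $A$. Thus $\|W_u\|\le1$ and $\|W_u-I\|\le\tau L\le1/8$. After the update \eqref{eq:shoot}, the error is
\[
\frac1U\sum_{u=0}^{U-1}\big[(I-W_u)e_0-W_u(e_u-e_0)\big].
\]
By \eqref{eq:induct}, its norm is at most $\|e_0\|/4+\eps'/4$. The error therefore stays at most $\Gamma$, and after $k$ passes it is at most $4^{-k}\Gamma+\eps'/3$. This is at most $\eps'$ for the prescribed number of passes.

The number of passes, $j_*$, and $\tau\mu N$ are all $O(\log(2\Gamma/\eps))$, with absolute constants. By Lemma~\ref{lem:transport} with $n_0=U$, the number of rounds for one decoding is
\[
O\Big(\frac d{\tau\mu}\Big[pU+\Big(\frac{Q_p(\tau\Gamma)^{p+1}}\eps\Big)^{1/p}\Big]\log^3\frac{2\Gamma}\eps\Big).
\]

\emph{Outer loop.}
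Suppose $f(\theta)\le f(\theta^0)$. The decoders then give $\|\hat g-\nabla f(\theta)\|\le\eps/4$. If the algorithm stops, $\|\nabla f(\theta)\|\le\eps$. Otherwise $\|\nabla f(\theta)\|>\eps/2$, and
\[
f(\theta-\hat g/L)\le f(\theta)-\frac{\|\nabla f(\theta)\|^2-\|\hat g-\nabla f(\theta)\|^2}{2L}\le f(\theta)-\frac3{8L}\|\nabla f(\theta)\|^2 .
\]
The iterates thus stay in the sublevel set, and the gap $f-\min f$ contracts by the factor $1-3/(4\kappa)$. The gap starts at most $\Gamma^2/(2\mu)$ and exceeds $\eps^2/(8L)$ until the algorithm stops. There are hence $O(\kappa\log(2\kappa\Gamma/\eps))$ iterations, each with $M$ decodings. This proves \eqref{eq:upperA} and \eqref{eq:upperB}. \hfill$\square$

\section*{Appendix C\\Proof of Theorem~\ref{thm:lower}}

We perturb a quadratic loss so that the perturbation acts twice in every $U$ consecutive steps, with opposite signs. Constants in this appendix may depend on $p,U,\eta,R,Q,Q_p$, but not on $d$ or $T$.

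\emph{Step 1: The instances.}
Write $\theta=(s,z)\in\R\times\R^{d-1}$. Let $k=p+2$, $r=1-\eta$, and $\lambda=(1-r^k)/\eta\in[1,k]$. Let $\mathcal J=(r^{1/2},r^{-1/2})$. The intervals $r^n\mathcal J$, $n\in\mathbb Z$, are disjoint. If $s=r^nv$ with $v\in\mathcal J$, call $v$ the \emph{phase} of $s$.

Fix nondegenerate compact intervals $\mathcal J_-,\mathcal J_+\subset\mathcal J$ to the left and right of $1$, and let $\mathcal J_0$ be their convex hull. Let $P$ be a smooth function supported in $\mathcal J_0$ with $P(1)=1$. Set $\sigma_n=1$ if $n\equiv0$, $\sigma_n=-1$ if $n\equiv1\pmod U$, and $\sigma_n=0$ otherwise. Define
\[
a(s)=\sum_{n\in\mathbb Z}\sigma_nr^{kn}P(s/r^n).
\]
On $r^n\mathcal J$, we have $a^{(j)}(s)=\sigma_nr^{(k-j)n}P^{(j)}(s/r^n)$. So the derivatives of order below $k$ tend to $0$ at $s=0$. On $|s|\le R+2$, these derivatives and their Lipschitz constants are at most $C\|P\|_{C^k}$.

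Let $\chi$ be a smooth radial cutoff that equals $1$ for $\|\theta\|\le R+1$ and $0$ for $\|\theta\|\ge R+2$. For a unit vector $w\in\R^{d-1}$ and $\delta>0$, define
\[
F_1^\pm(\theta)=\frac{s^2}2+\frac\lambda2\|z\|^2\pm\delta\,\chi(\theta)\,a(s)\langle w,z\rangle,\qquad
F_2(\theta)=\frac{(s-2)^2}2+\frac\lambda2\|z\|^2 .
\]
If $\delta\|P\|_{C^k}$ is below a small constant, these losses have all the properties required in the theorem.

Let $f^\pm=(F_1^\pm+F_2)/2$. The function $(f^++f^-)/2$ is $1$-strongly convex with minimizer $\theta_\circ=(1,0)$, and $\|\nabla f^\pm(\theta_\circ)\|=\delta/2$. If both $\|\nabla f^\pm(\hat\theta)\|\le\eps$, then $\|\hat\theta-\theta_\circ\|\le\eps$, and so $\delta/2\le(L+1)\eps$. Consequently, if the rule receives the same uploads on both instances, then
\begin{equation}\label{eq:sep}
\max_\pm\|\nabla f^\pm(\hat\theta)\|\ge\frac{\delta}{2(L+1)} .
\end{equation}

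The GD map of $F_1^\pm$ is a contraction that fixes $0$. Its trajectories from the broadcasts thus stay in the ball of radius $R$, where $\chi=1$. There, the part of $z$ orthogonal to $w$ is multiplied by $r^k$ at each step. With $t=\langle w,z\rangle$, the other two coordinates evolve by
\begin{equation}\label{eq:planar}
s\mapsto rs\mp\eta\delta\,a'(s)\,t,\qquad t\mapsto r^kt\mp\eta\delta\,a(s).
\end{equation}

\emph{Step 2: The bound for every $T$.}
Run the rule on the instance with $\delta=0$, and record the phases of its broadcasts. Divide each of $\mathcal J_-$ and $\mathcal J_+$ into $2T$ equal cells. In each of the two intervals, choose $T$ cells whose interiors contain no recorded phase. Let $P'$ consist of one rescaled smooth bump in each chosen cell, with integral $1/T$ in $\mathcal J_-$ and $-1/T$ in $\mathcal J_+$. Then $P(1)=1$, $P'$ vanishes at all recorded phases, and $\|P\|_{C^k}\le CT^{k-1}$. We may therefore take $\delta=c_1T^{-(p+1)}$ for a small constant $c_1$, and any $w$.

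Consider a recorded broadcast. If $s$ has no phase, then $a$ and $a'$ vanish along its trajectory. If $s=r^nv$, then $a'(r^us)=0$ for all $u$, so the $s$-coordinate is unperturbed. The total perturbation of $t$ after $U$ steps is
\[
\mp\eta\delta\sum_{u=0}^{U-1}r^{k(U-1-u)}a(r^us)=\mp\eta\delta\,r^{k(n+U-1)}P(v)\sum_{u=0}^{U-1}\sigma_{n+u}=0 .
\]
By induction over the rounds, both instances reproduce the run with $\delta=0$. Now \eqref{eq:sep} gives the bound $cT^{-(p+1)}$.

\emph{Step 3: The bound for $T\le d-2$.}
Fix one admissible $P$ and a small constant $\delta$. We claim that $U$ steps of \eqref{eq:planar} take any point $(s,0)$ with $|s|\le R$ to a point with $t=0$.

This is clear unless $s=r^nv$ with $v\in\mathcal J_0$. In that case, exactly two indices $i<j$ among $n,\dots,n+U-1$ have nonzero $\sigma$, and $\sigma_i=-\sigma_j$. Before the step with index $j$, every step has $t=0$ or $a'=0$, so the $s$-coordinate is unperturbed. After the step with index $j$,
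\[
t=\mp\eta\delta\,r^{kj}P(v)(\sigma_i+\sigma_j)=0 .
\]
That step perturbs $s$ by at most $C\delta^2r^{(2k-1)j}\le C'\delta^2r^{j+1}$, because $r^j\le R/v$. Since $\mathcal J_0$ is a compact subset of $\mathcal J$, the new $s$ still lies in $r^{j+1}\mathcal J$ when $\delta$ is small. The remaining indices have $\sigma=0$, so $t$ stays $0$. This proves the claim.

Let $\Psi(s)$ be the final $s$-coordinate. It is the same for both signs, since $t\mapsto-t$ exchanges the two maps in \eqref{eq:planar}. Hence, whenever $z\perp w$, both instances have
\begin{equation}\label{eq:reply}
\Phi_1(s,z)=\big(\Psi(s),\,r^{kU}z\big),
\end{equation}
and the right-hand side does not depend on $w$.

Run the rule with the answers \eqref{eq:reply} for worker $1$ and the true answers for worker $2$. Since $T\le d-2$, some unit vector $w\in\R^{d-1}$ is orthogonal to the $z$-parts of all its broadcasts. For this $w$, both instances reproduce that run. Then \eqref{eq:sep} gives a constant lower bound. \hfill$\square$

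\end{document}
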